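# Orienting Linear Dynamical Networks from a Single Frequency: A Wiener Phase based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many dynamical networks, all transfer functions entering a node have the same phase up to sign. Veedu, Melbourne and Salapaka use this property to compute a Markov equivalence class quickly, and leave the remaining directions to interventions. We ask what the property identifies on its own, and answer the question for every graph without reciprocal edges, with arbitrary degrees and feedback cycles. For almost all parameters, the power spectral density at one frequency determines the parents of every node that has at least two, apart from one explicit ambiguity on a triangle. Every alternative graph that this rule permits does occur. In particular, a strongly connected network that is not a single cycle is completely oriented. If the transfer functions have lagging phase, every such graph is completely oriented. Noise spectra, node dynamics and the signs of the gains are all unknown. For acyclic networks, lag alone suffices at every parameter value, without faithfulness, and the network is recovered in $O(n^3)$ operations. A sample complexity bound is also given.

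## 1 Introduction and literature survey

Conditional independence determines a directed acyclic graph (DAG) only up to Markov equivalence [1, 2]. Going further with second-order statistics requires additional structure. For example, Améndola, Boege, Hollering and Misra [3] describe the finer equivalence classes of acyclic Lyapunov models.

For time-series with unknown colored noise, several kinds of structure have been used. Hayden, Yuan and Gonçalves [4] use the whole spectrum of a minimum-phase system. Roy, Roy and Ghosal [5] use static couplings and linearly independent noise spectra. At a single frequency, Dallakyan [6] and Veedu, Deka and Salapaka [7] recover a DAG when all noise spectra are equal. The closest result with feedback is due to Shahrampour and Preciado [8, Theorem 11]. They treat networks without reciprocal edges that have identical known node dynamics, identical noise spectra and nonnegative gains. Each direction is read from the sign of the imaginary part of the inverse power spectral density (PSD). If gains can have either sign, this sign does not determine the direction.

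Multivariate Wiener filters recover the moral graph of a network [9]. Talukdar et al. [10] showed that, in physical networks, their phase separates true edges from spouse links. Veedu, Melbourne and Salapaka [11] assume that all edges entering a node share one non-real phase, and build their Wiener-Phase algorithm on this assumption. The target there is the Markov equivalence class. Recent Wiener-based methods for cyclic networks also return an equivalence class defined by conditional independence [12].

This article asks: *which networks satisfying the phase assumption of [11] have the same PSD at a given frequency?* Theorems 1 and 2 give the generic answer for all graphs without reciprocal edges. Theorem 3 shows that phase lag removes the remaining ambiguity in the graph. Theorems 4 and 5 give an algorithm and a finite-sample guarantee for DAGs.

The main difficulty is feedback. There may be no sink from which to start an induction, and the parameters of a competing model need not be generic. We pass to a weak-coupling limit and prove, through a rank inequality, that the competitor can diverge only on very simple subgraphs. Using phase as evidence of direction is an old idea (see, for example, [13]), and the removal of sinks by Schur complements follows Ghoshal and Honorio [14].

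*Notations:* $i=\sqrt{-1}$, and $A^*$ is the conjugate transpose of $A$. The nodes are $V=\{1,\dots,n\}$. The parents and children of $k$ are $Pa(k)$ and $Ch(k)$. Primes refer to a competing model.

## 2 Preliminaries

### 2.1 Linear Dynamic Influence Models (LDIM)

An LDIM is a system $X(\omega)=H(\omega)X(\omega)+E(\omega)$ driven by mutually uncorrelated stationary noises. We fix one frequency $\omega$ and omit it. A *model* is a pair $(H,\Sigma)$, where $H\in\mathbb C^{n\times n}$ has zero diagonal, $I-H$ is invertible, and $\Sigma=\mathrm{diag}(\sigma_k)\succ0$ is the noise PSD. If $r_k$ is row $k$ of $I-H$, the PSD $\Phi$ of $X$ satisfies

$$K:=\Phi^{-1}=\sum_k Q_k,\qquad Q_k:=r_k^*r_k/\sigma_k. \tag{1}$$

We call $Q_k$ the *term* of $k$. The Wiener filter estimating $X_k$ from the other nodes has coefficients $W_k[a]=-K_{ka}/K_{kk}$.

### 2.2 Graph definitions

The graph $G$ of a model has an edge $a\to k$ when $H_{ka}\ne0$. **All graphs in this article are nonreciprocal:** they never contain both $a\to b$ and $b\to a$. Longer directed cycles are allowed.

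A *junction* is a node with at least two parents. A node is *downstream* if it is a junction or a descendant of one. A set of nodes is *closed* if no edge enters it from outside.

A *ring* is a closed set that induces the following graph: a directed cycle in which some edges $a\to c$, possibly none, are each accompanied by one detour $a\to b\to c$ through a node $b$ of its own. The *kins* of a node are its parents, its children and its children's other parents.

### 2.3 Phase assumptions

**Assumption 1 (alignment).** The nonzero entries in each row of $H$ are real multiples of one non-real number.

**Assumption 2 (lag).** Every nonzero entry $z$ of $H$ *lags*, meaning $\Re z\cdot\Im z<0$.

Assumption 1 combines Assumptions 1 and 2 of [11] at the chosen frequency. For example, take $H_{ka}=g_{ka}/(e^{i\omega}-\rho_k)$ with real $g_{ka},\rho_k$ and $0<\omega<\pi$. This model is aligned, and it lags if $\cos\omega>\rho_k$ for all $k$.

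An aligned model can be written uniquely in real coordinates:

$$w_k=1/\sigma_k,\qquad H_{ka}=s_{ak}(i-t_k)/w_k\quad(a\to k).$$

There is one $s_{ak}\neq0$ for each edge and one $t_k$ for each non-source node. Put $s_{ka}=-s_{ak}$, put $s_{ab}=0$ for nonadjacent pairs, and let

$$u_k=(1+t_k^2)/w_k. \tag{2}$$

Lag means that every $t_k>0$. An aligned model is *generic* if its free coordinates $(s,t,w)$ are algebraically independent over $\mathbb Q$. On each graph this excludes a set of Lebesgue measure zero. In a generic model, $(s,t,u)$ are algebraically independent too.

**Lemma 1.** *In an aligned model, $\Im K_{ab}=s_{ab}$ for $a\ne b$, and*

$$\Re K_{ab}=\sum_{c\in Ch(a)\cap Ch(b)}s_{ac}s_{bc}u_c+\begin{cases}s_{ab}t_b&a\to b,\\ s_{ba}t_a&b\to a,\\0&\text{otherwise,}\end{cases} \tag{3}$$

$$K_{aa}=w_a+\sum_{c\in Ch(a)}s_{ac}^2u_c. \tag{4}$$

**Proof:** For $a,b\in Pa(k)$, the entries $(a,b)$, $(a,k)$ and $(k,k)$ of $Q_k$ are $s_{ak}s_{bk}u_k$, $s_{ak}(t_k+i)$ and $w_k$. Sum over $k$. ∎

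Thus aligned models with the same PSD have the same $s$. In particular they have the same skeleton, as observed in [10, 11].

## 3 Main Results

### 3.1 The Graphs Consistent with One Frequency

**Definition 1.** A graph $G'$ is *admissible* for $G$ if:

1. it has the same skeleton as $G$;
2. every junction of $G'$ has the same parents in $G$;
3. every junction $k$ of $G$ has the same parents in $G'$, unless $k$ has exactly two parents in $G$ and these three nodes form a closed directed triangle of $G'$.

A node $k$ covered by the last clause is called *exceptional*.

**Theorem 1.** *Let $(H,\Sigma)$ be a generic aligned model with graph $G$. Let $(H',\Sigma')$ be any aligned model with the same PSD, and let $G'$ be its graph. Then $G'$ is admissible for $G$, and every edge leaving a downstream node of $G$ has the same direction in $G'$. Moreover, $r'_k=r_k$ and $\sigma'_k=\sigma_k$ for every downstream node $k$ of $G$ that is neither exceptional nor in a ring of $G$.*

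**Proof:** See Appendices B and C.

The competitor is not assumed to be generic or minimal. The next theorem shows that the list of graphs cannot be shortened.

**Theorem 2.** *Let $G'$ be admissible for $G$. If no node is exceptional, every aligned model on $G$ has the same PSD as some aligned model on $G'$. Otherwise, this holds for a nonempty open set of aligned models on $G$.*

**Proof:** See Appendix D.

For example, a complete DAG has $n!$ Markov equivalent DAGs, and only two of them are admissible. If $G$ is strongly connected, $n>1$, and $G$ is not a single cycle, then every node is downstream, so $G'=G$.

### 3.2 Complete Orientation under Phase Lag

**Theorem 3.** *In Theorem 1, suppose that both models also lag. Then $G'=G$. Moreover, $r'_k=r_k$ and $\sigma'_k=\sigma_k$ for every node outside the rings of $G$.*

**Proof:** See Appendix D.

### 3.3 Acyclic Networks

The Phase-Peeling algorithm of Appendix A repeatedly removes a node whose Wiener filter passes a test. The *lag test* asks that all nonzero coefficients lag. The *alignment test* asks that they be real multiples of one non-real number.

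**Theorem 4.** *Let $G$ be acyclic.*

*(a) Under Assumption 2 alone, a node passes the lag test if and only if it is a sink. Phase-Peeling with this test returns $(H,\Sigma)$ exactly, for every parameter value.*

*(b) For a generic aligned model, Phase-Peeling with the alignment test returns an acyclic aligned model with the same PSD. By Theorem 1, the parents, transfer functions and noise PSD of every downstream node are correct.*

**Proof:** See Appendix A.

## 4 Complexity Analysis

### 4.1 Computational Complexity

Phase-Peeling uses one matrix inversion and $n$ rounds of $O(n^2)$ operations. Given $\Phi$, its cost is $O(n^3)$, whatever the degrees.

### 4.2 Sample Complexity Analysis

**Theorem 5.** *Let $X$ be a zero-mean stationary Gaussian process with autocorrelation $R_X$, and suppose $L=\sum_\tau|\tau|\,\|R_X(\tau)\|<\infty$. Suppose that its model at $\omega$ is acyclic and lags, and that:*

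- *$M^{-1}I\preceq\Phi\preceq MI$;*
- *each node has at most $d\ge1$ kins;*
- *$|\Re H_{ka}|,|\Im H_{ka}|\ge\mu$ on every edge, where $0<\mu\le1$.*

*Given these bounds, $G$ can be recovered with probability at least $1-\eta$ from the Fourier coefficients at $\omega$ of $R$ independent segments of length $N$, provided*

$$N\ge CLM^4/\mu,\qquad R\ge CM^6\mu^{-2}\big(d\log n+\log(1/\eta)\big).$$

*Here $C$ is an absolute constant.*

**Proof:** See Appendix E.

## 5 Limitations and Future Works

All nodes must be observed, and both the true and the competing graph must be nonreciprocal. Some such restriction is needed, since an unrestricted aligned model has $n^2+n$ real parameters while $\Phi$ has $n^2$. No efficient algorithm is given for general cyclic graphs, and no claim is made about transfer functions inside rings. Theorem 2 concerns values at one frequency and imposes no causality on the competing filters. The estimator in Theorem 5 searches over subsets of size at most $d$.

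## 6 A Worked Example

Let $\Sigma=I$, $H_{21}=-1+i$, $H_{31}=-2+i$ and $H_{32}=2-i$. The graph is a complete DAG, so conditional independence orients nothing. Here

$$K=\begin{pmatrix}8&-4+i&2+i\\-4-i&6&-2-i\\2-i&-2+i&1\end{pmatrix}.$$

The coefficient $W_1[2]=(4-i)/8$ lags, so reading phases edge by edge would wrongly give $2\to1$. Only node 3 passes the lag test. After its removal, $W_2[1]=-1+i$, which gives the correct edge $1\to2$.

## Conclusions

Phase alignment identifies much more than a Markov equivalence class. At one frequency it generically fixes the parents of all junctions, up to one triangular ambiguity, even with feedback. Phase lag fixes the rest of the graph.

## Appendix

### A Phase-Peeling Algorithm

**Input:** $\Phi$. Set $K=\Phi^{-1}$ and $S=V$. While $S\ne\emptyset$:

1. Find $k\in S$ whose vector $(-K_{ka}/K_{kk})_{a\in S\setminus\{k\}}$ passes the test.
2. Record this vector as row $k$ of $H$, and record $\sigma_k=1/K_{kk}$.
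3. Replace $K$ by $K-K_{\cdot k}K_{k\cdot}/K_{kk}$, and remove $k$ from $S$.

**Proof of Theorem 4.** If $k$ is a sink, only $Q_k$ contributes to row $k$ of $K$. Hence $W_k[a]=H_{ka}$, the node passes the relevant test, and step 3 subtracts $Q_k$. What remains is the model on $G-k$.

If $k$ is not a sink, let $c$ be its last child in a topological order. Then $k$ and $c$ have no common child, so

$$W_k[c]=\overline{H_{ck}}/(\sigma_cK_{kk}). \tag{5}$$

The conjugate of a lagging number does not lag. This proves (a).

For (b), suppose the non-sink $k$ passes the alignment test. Since $K_{kc}=s_{kc}(t_c+i)$, we have $\Re K_{ka}=t_cs_{ka}$ for every $a\ne k$. By (3) and genericity, $k$ has no neighbor other than $c$. Any other parent $a$ of $c$ would then have $s_{ka}=0$ and $\Re K_{ka}\ne0$. So $k$ is a source and $Pa(c)=\{k\}$.

Move 2 of Appendix D reverses $k\to c$ without changing $K$. This change of coordinates is birational over $\mathbb Q$, so it gives a generic acyclic model in which $k$ is a sink. Induction completes the proof. ∎

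### B A Rank Inequality

Fix a nonreciprocal graph with algebraically independent edge variables $s$. Work over $\mathbb Q(s)$, with one basis vector $e_{ab}$ for each unordered pair of distinct nodes. Define

$$\ell_k=\sum_{a\in Pa(k)}s_{ak}e_{ak},\qquad q_k=\sum_{\{a,b\}\subseteq Pa(k)}s_{ak}s_{bk}e_{ab}.$$

By (3), the off-diagonal part of $\Re K$ is $\sum_k(t_k\ell_k+u_kq_k)$. Note that $q_k\ne0$ exactly when $k$ is a junction.

A *triangle at $k$* is the undirected triangle on $k$ and two of its parents. Triangles at distinct nodes are linearly independent modulo 2. Indeed, $x$ such triangles contain $2x$ distinct edges entering their apexes, and only $x$ further edges are available to cancel them.

**Lemma 2.** *Let $\mathcal C$ be a nonempty family of nonzero vectors chosen from the $\ell_k$ and $q_k$, each a linear combination of the others. Suppose their supports form a connected undirected graph $\Gamma$ with vertex set $Y$. Let $J$ be the set of nodes that contribute both vectors. Then*

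$$\operatorname{rank}\mathcal C\ge|Y|-1+|J|.$$

*If equality holds, $\Gamma$ has exactly $|Y|-1+|J|$ edges. In that case any choice of one triangle at each $k\in J$ is a basis of the cycle space of $\Gamma$ modulo 2.*

**Proof:** Let $\mathcal L$ be the span of $\mathcal C$. Let $\Gamma_0$ be the graph on $Y$ consisting of the edges $ab$ of $\Gamma$ with $e_{ab}\in\mathcal L$. Call a node *bad* if the support of one of its vectors in $\mathcal C$ is not contained in $\Gamma_0$.

*Step 1: the structure of a bad node $m$.* The variables $x_a=s_{am}$, $a\in Pa(m)$, occur in no other node's vectors. Let bars denote images modulo the span of the other nodes' vectors in $\mathcal C$. The $\bar e_{ab}$ are constant in $x$. Hence, if $\bar\ell_m$ or $\bar q_m$ vanishes, so does $\bar e$ for every pair in its support.

Every member of $\mathcal C$ depends on the others. Since $m$ is bad, it follows that $m\in J$ and $\bar q_m=\rho\,\bar\ell_m\ne0$ for a rational function $\rho$.

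Suppose the $\bar e_{am}$ spanned only a line. That line would be spanned by $\bar\ell_m$ and would contain all coefficients of $\bar q_m$, so $m$ would not be bad. Thus two coordinates of $\bar\ell_m$ are non-proportional linear forms in $x$. Both become quadratic forms when multiplied by $\rho$, so $\rho=\sum_a\varphi_ax_a$ is a nonzero linear form. Comparing coefficients gives

$$\varphi_a\bar e_{am}=0,\qquad \bar e_{ab}=\varphi_a\bar e_{bm}+\varphi_b\bar e_{am}.$$

Put $A=\{a:\varphi_a\ne0\}$ and $A^c=Pa(m)\setminus A$. These equations show that $A\cup\{m\}$ and $A^c$ are cliques of $\Gamma_0$. Choose $a\in A$ and distinct $b,c\in A^c$ with $\bar e_{bm},\bar e_{cm}\ne0$. Then

$$v=e_{ab}-\varphi_ae_{bm}\in\mathcal L,\qquad \tilde v=e_{ac}-\varphi_ae_{cm}\in\mathcal L.$$

No nonzero constant vector is a multiple of $\bar\ell_m$. Therefore $bm,cm,ab,ac$ all lie outside $\Gamma_0$.

*Step 2: the contribution of bad nodes.* Let $\pi$ delete the coordinates in $\Gamma_0$, so that

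$$\dim\mathcal L=|E(\Gamma_0)|+\dim\pi\mathcal L.$$

Group the bad nodes by the unordered pair of components of $\Gamma_0$, possibly equal, that contain their two cliques. Let there be $h$ bad nodes in $g$ groups. The vectors $\pi\ell_m,v,\tilde v$ from different groups have disjoint supports.

Within a group, the $\pi\ell_k$ have disjoint supports of size at least two. We claim that $v,\tilde v$, taken for one member $m$, are independent modulo these vectors. Suppose

$$zv+\tilde z\tilde v=\sum_k\kappa_k\,\pi\ell_k,\qquad(z,\tilde z)\ne0.$$

The coordinates $bm,cm$ give $z:\tilde z=s_{bm}:s_{cm}$. The coordinates other than edges into $m$ give $ze_{ab}+\tilde ze_{ac}=\sum_{k\ne m}\kappa_k\pi\ell_k$. By the sizes of the supports, the right side has one nonzero term, and its node must be $a$. Thus $z:\tilde z=s_{ba}:s_{ca}$, contradicting algebraic independence. Consequently $\dim\pi\mathcal L\ge h+2g$.

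*Step 3: counting.* Let $\Gamma_0$ have $p$ components. Every edge of $\Gamma$ outside $\Gamma_0$ joins the two cliques of a bad node, so connectivity gives $g\ge p-1$. Triangles at the $|J|-h$ other nodes of $J$ are independent cycles of $\Gamma_0$. Hence

$$\dim\mathcal L\ge(|Y|-p+|J|-h)+(h+2g)\ge|Y|-1+|J|+g.$$

Equality in the lemma forces $g=0$. Then $\Gamma=\Gamma_0$ and $\dim\mathcal L=|E(\Gamma)|$. ∎

### C Proof of Theorem 1

#### C.1 Passing to weak coupling

Let $\mathbb F$ be the field of complex Puiseux series in $1/\lambda$. An element is *bounded*, or $O(1)$, if it contains no positive power of $\lambda$. It is $o(1)$ if it contains only negative powers.

By genericity, $(s,t,w)\mapsto(s,t,\lambda w)$ defines an embedding of $\mathbb Q(s,t,w)$ in $\mathbb F$. The field $\mathbb F$ is algebraically closed, by the Newton–Puiseux theorem, and has infinite transcendence degree over the countable image. So the embedding extends to the field obtained by adjoining the competitor's finitely many parameters.

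We keep the names $t',u',w'$ for their images, while $s,t,u,w$ denote the original real numbers. Equations (2)–(4) give $u'_kw'_k=1+t_k'^2$ and

$$\sum_k(t'_k\ell'_k+u'_kq'_k)=\sum_k(t_k\ell_k+\lambda^{-1}u_kq_k), \tag{6}$$

$$w'_a+\sum_{c\in Ch'(a)}s_{ac}^2u'_c=\lambda w_a+\lambda^{-1}\sum_{c\in Ch(a)}s_{ac}^2u_c. \tag{7}$$

The embedding is injective, so equalities between images hold for the original parameters too.

#### C.2 Divergence occurs only on rings

Among the non-sources of $G'$, let $U$ be the set where $u'$ is unbounded and $B$ the set where $t'$ is unbounded. Put $T=U\cup B$.

**Lemma 3.** *The set $T$ is a union of rings of $G'$. Every non-source $k$ of $G'$ outside $T$ has $t'_k=O(1)$, $w'_k=\lambda w_k+O(1)$ and $u'_k=O(1/\lambda)$.*

**Proof:** Parents and children refer to $G'$ throughout. Let $\Gamma$ have as its vertex set $Z$ all parents of nodes in $U$. Join two vertices if they have a common child in $U$.

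The right side of (6) is bounded. Taking coefficients of positive powers of $\lambda$ shows that each vector $q'_k$ $(k\in U)$ and $\ell'_k$ $(k\in B)$ is a linear combination of the others. It also shows that every edge into a node of $B$ is an edge of $\Gamma$. In particular, $B\subseteq Z$. If $k\in U\setminus B$, then $w'_k=o(1)$, so (7) forces $k$ to have a child in $U$. Therefore $T\subseteq Z$.

For a component $Y$ of $\Gamma$, put $T_Y=\{k\in T:Pa'(k)\subseteq Y\}$. These sets partition $T$, and $B\cap Y=B\cap T_Y$. We claim that $|T_Y|\ge|Y|$. This is clear if $|Y|=1$. Otherwise, let $\mathcal C_Y$ consist of the nonzero vectors above that belong to nodes of $T_Y$. Linear relations split over components, so Lemma 2 applies and gives

$$|Y|-1+|J|\le\operatorname{rank}\mathcal C_Y\le|\mathcal C_Y|-1\le|T_Y|+|J|-1. \tag{8}$$

This proves the claim. Summing over components gives $|T|\ge|Z|$. Hence $T=Z$, every $|T_Y|=|Y|$, and equality holds throughout (8).

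Fix $Y$ with $|Y|\ge2$. By the equalities in (8), every node of $T_Y$ contributes a vector to $\mathcal C_Y$. Also, $\mathcal C_Y$ has a unique linear relation up to scale, and this relation involves all its members.

*Case 1: some $b\in B\cap Y$ has a single parent $a$.* Suppose no node of $U$ has parent set exactly $\{a,b\}$. Then $a,b$ have a common child in $U$ with a third parent, so $ab$ lies on a triangle of $\Gamma$. But the triangles at the nodes of $J$ can all be chosen to avoid $ab$. This contradicts the last assertion of Lemma 2.

So some $c\in U$ has $Pa'(c)=\{a,b\}$. The vectors $q'_c$ and $\ell'_b$ are parallel, and thus make up all of $\mathcal C_Y$. Hence $Y=\{a,b\}$, $T_Y=\{b,c\}$ and $a,c\notin B$.

*Case 2: there is no such $b$.* Then every node of $T_Y$ is a junction. Since the relation is unique, there is an unbounded $y\in\mathbb F$ with

$$u'_k=\alpha_ky+O(1),\qquad t'_k=\beta_ky+O(1)\qquad(k\in T_Y),$$

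where $\alpha_k,\beta_k\in\mathbb Q(s)$. For $a\in Y$, equation (7) becomes

$$\lambda w_a=w'_a+\gamma_ay+O(1),\qquad\gamma_a\in\mathbb Q(s). \tag{9}$$

If $Y\subseteq B$, the component has at least $2|Y|$ edges. Since $J\subseteq Y$, this exceeds the count in Lemma 2. So there is $a\in Y\setminus B$. It belongs to $U$, so $w'_a=o(1)$. Thus $\gamma_a\ne0$ and $y=\lambda w_a/\gamma_a+O(1)$.

Take another node $b\in Y$. There are three possibilities.

- If $b\notin B$, then $w'_b=o(1)$.
- If $b\in B\cap U$, then $w'_b=(\beta_b^2/\alpha_b)y+O(1)$.
- If $b\in B\setminus U$, then $w'_b$ has order at least $\lambda^2$.

The third contradicts (9). In the first two, (9) gives $w_b/w_a\in\mathbb Q(s)$, contradicting genericity. So Case 2 does not occur.

Each component $Y$, singletons included, therefore has exactly one node $a\notin B$, and $T_Y$ has exactly one node $c\notin B$. The map $a\mapsto c$ is a permutation of $T\setminus B$ along edges of $G'$. Its cycles, together with the detours from Case 1, are rings covering $T$.

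Since $T$ is closed, a node outside $T$ has no child in $T$. The remaining estimates follow from (7) and $u'w'=1+t'^2$. ∎

#### C.3 Comparing junctions

Call an edge of $G'$ *plain* if its head has only one parent in $G'$. In a ring, the two parents of a junction are joined by a plain edge. Lemma 3 therefore gives:

(∗) *If $a,b$ are not joined by a plain edge, none of their common children in $G'$ lies in $T$.*

**Lemma 4.** *If $k$ is a junction of $G'$, then $Pa'(k)\subseteq Pa(k)$ and $t'_k=t_k+o(1)$.*

**Proof:** Let $a\in Pa'(k)$. By (∗), coordinate $ak$ of (6) gives $t'_k=t_k+o(1)$ if $a\to k$ in $G$, and $t'_k=-t_a+o(1)$ otherwise. These constants must agree for all $a\in Pa'(k)$. There are at least two such $a$, so genericity leaves only the first alternative. ∎

**Lemma 5.** *Two distinct nodes $a,b\in Pa(k)$ either both belong to $Pa'(k)$ or are joined by a plain edge of $G'$.*

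**Proof:** Consider any pair $a,b$ not joined by a plain edge. By (∗) and Lemmas 3 and 4, each common child $c$ in $G'$ is also a common child in $G$, and $u'_c=u_c/\lambda+o(1/\lambda)$. Let $\Delta_{ab}=\sum s_{ac}s_{bc}u_c$, summed over nodes $c$ that are common children in $G$ but not in $G'$. We must show that this sum is empty.

If $a,b$ are nonadjacent, (6) gives $\Delta_{ab}=0$. The $u_c$ are linearly independent over $\mathbb Q(s)$, so the sum is empty.

Otherwise, say $a\to b$ in $G'$, and let $p\ne a$ be another parent of $b$ in $G'$. Equation (6) gives

$$\lambda(t'_b-t_b)=\Delta_{ab}/s_{ab}+o(1),$$

and likewise with $p$ in place of $a$. Thus $\Delta_{ab}/s_{ab}=\Delta_{pb}/s_{pb}$. If $u_c$ occurred on the left, its coefficient $s_{ac}s_{bc}/s_{ab}$ would equal either $0$ or $s_{pc}s_{bc}/s_{pb}$. Both are impossible by genericity. ∎

#### C.4 Reversed edges

An edge $a\to b$ of $G$ is *reversed* if $b\to a$ in $G'$. From now on, "downstream" refers to $G$. Lemma 4 gives:

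**(R1)** If $a\to b$ is reversed, then $Pa'(a)=\{b\}$.

Call a junction $k$ of $G$ *special* if it has a reversed incoming edge $m\to k$. For every other $a\in Pa(k)$, Lemma 5 shows that $a,m$ are joined by a plain edge. Since $Pa'(m)=\{k\}$, this means $Pa'(a)=\{m\}$. In particular $a\to k$ is not reversed, so:

**(R2)** No node has two reversed incoming edges.

Lemma 4 now gives $Pa'(k)=Pa(k)\setminus\{m\}$. Hence $S_k=\{k\}\cup Pa(k)$ is a closed strongly connected component of $G'$. Its edges are $k\to m$ and $m\to a\to k$ for $a\in Pa'(k)$.

By (R1), the tail of a reversed edge has no other reversed outgoing edge, and all its incoming edges are reversed. By (R2), it has at most one parent. Following parents backwards proves:

**(R3)** The reversed edges form disjoint directed paths and cycles. Each path starts at a source of $G$, and no tail of a reversed edge is downstream.

We next show that no parent of a special node $k$ is downstream. For $m$ this is (R3). For another parent $a$, each parent of $a$ is either $m$ or the tail of a reversed edge, and so is not downstream. If $a$ were itself a junction, it would be special. Then $S_a=S_k$, so $k\in Pa(a)$, contradicting nonreciprocity.

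Let $\mathcal D$ be the set of downstream nodes that are not special. By (R3), no reversed edge meets $\mathcal D$. By the preceding paragraph, $\mathcal D$ contains the children of its members. Consequently:

**(R4)** A ring of $G'$ that meets $\mathcal D$ lies in $\mathcal D$ and is a ring of $G$.

#### C.5 Equality of parameters and conclusion

**Lemma 6.** *Let $D$ be a set of non-sources outside $T$. Suppose each member has the same parents in both graphs and has all its children in $D$. Then the two original models have the same parameters on $D$.*

**Proof:** Put $\delta t=t'-t$, $\delta u=u'-u/\lambda$ and $\delta w=w'-\lambda w$. For $c\in D$, apply (6) to an edge into $c$ and apply (7) at $c$. This expresses $\delta t_c$ and $\delta w_c$ as real linear combinations of the $\delta u_b$, $b\in D$. Also,

$$w'_c\,\delta u_c=(t'_c+t_c)\,\delta t_c-(u_c/\lambda)\,\delta w_c.$$

By Lemma 3, $w'_c$ has order $\lambda$ and $t'_c$ is bounded. A nonzero $\delta u_c$ of largest order would contradict this identity. So all the differences vanish. ∎

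The lemma applies to $D=\mathcal D\setminus T$, because $T$ is closed in $G'$. We now return to the original real parameters and show that a special node has exactly two parents in $G$.

Suppose instead that $k$ is special and $a,b\in Pa'(k)$ are distinct. They are nonadjacent, since each has only the parent $m$ in $G'$. Let $c\ne k$ be, in $G$, either a child of $k$ or a common child of $a$ and $b$. Then $c$ is downstream, so $c\notin S_k$. By (R2) and (R3), $c$ has a $G'$-parent in $S_k$. Thus $c$ lies in no closed strongly connected set of $G'$. It is therefore neither special nor in $T$, so $c\in D$.

Common children in $G'$ are also common children in $G$, by Lemma 4. Comparing (3) at $(a,b)$ therefore gives $u'_k=u_k$, and comparing it at $(a,k)$ gives $t'_k=t_k$. Hence $w'_k=w_k$. Since $Ch'(k)=Ch(k)\cup\{m\}$, equation (4) at $k$ gives $s_{km}^2u'_m=0$, a contradiction.

So each $S_k$ is a closed directed triangle of $G'$, and the special nodes are exactly the exceptional ones. Every other junction $k$ of $G$ has $Pa(k)\subseteq Pa'(k)$, with equality by Lemma 4. Every junction of $G'$ is such a node, again by Lemma 4. Hence $G'$ is admissible. The assertion about outgoing edges is (R3), and the assertion about parameters follows from Lemma 6 and (R4). ∎

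### D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Admissibility implies (R1) and (R2), and hence (R3). We rewrite (1) using three moves. Each keeps $K$ fixed and positive definite, so $I-H$ stays invertible.

*Move 1.* Consider a positive semidefinite rank-one matrix supported on $\{a,b\}$ with a non-real off-diagonal entry. It is a valid term for $b$ with sole parent $a$, and also for $a$ with sole parent $b$. Reassigning terms in this way reverses each cycle in (R3).

*Move 2.* If $a$ is a source and $Pa(b)=\{a\}$, factor $Q_a+Q_b$ in the opposite order. This is a covered edge reversal [2]. Explicitly,

$$t'_a=-t_b,\qquad w'_a=w_a+s_{ab}^2u_b,\qquad w'_b=w_aw_b/w'_a. \tag{10}$$

Repeating this move reverses each path in (R3), except for a last edge that enters an exceptional node. This proves the first assertion.

*Move 3.* Each remaining triangle consists of a source $m$, a node $a$ with $Pa(a)=\{m\}$, and a node $k$ with $Pa(k)=\{m,a\}$. Let $P=Q_m+Q_a+Q_k$, viewed as a $3\times3$ matrix. Its off-diagonal entries are non-real. Multiply all the original $w$ by a large real number. By (10), the diagonal of $P$ tends to infinity while its other entries stay bounded. So all these matrices $P$ are strictly diagonally dominant on a nonempty open set of parameters.

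Index the triangle modulo 3 and put $z_j=|P_{j,j+1}|$. The map $x\mapsto P_{j+1,j+1}-z_j^2/x$ sends $[z_j,P_{jj}]$ into $[z_{j+1},P_{j+1,j+1}]$. The composition of the three maps therefore has a fixed point. This gives $x_j>0$ with

$$x_{j+1}+z_j^2/x_j=P_{j+1,j+1}.$$

Thus $P$ is the sum of three rank-one matrices, supported on $\{j,j+1\}$, with diagonal $(x_j,z_j^2/x_j)$ and off-diagonal entry $P_{j,j+1}$. As in Move 1, assign each to the head of its edge in $G'$. ∎

**Proof of Theorem 3.** Use the notation of Appendix C. Suppose there is a reversed edge $a\to b$. If any special node exists, choose the edge so that $b$ is special.

Let $c$ be a common child of $a,b$ in $G$. It is not special: either there are no special nodes, or its parent $b$ is downstream. So $c\in\mathcal D$. If $c$ were in $T$, (R4) would put its parent $a$ in $\mathcal D$, contrary to (R3). Thus $c\in D$.

By Lemmas 4 and 6, the sums over common children in (3) agree in the two models. Hence $s_{ab}t_b=s_{ba}t'_a$, that is, $t'_a=-t_b$. This is impossible when both models lag, so $G'=G$.

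Lemma 6 now applies to the set of all non-sources outside $T$. Equation (4) then gives $w'=w$ at the sources. ∎

### E Proof of Theorem 5

Put $\gamma=\mu/M^2$ and $\delta=\gamma/(10M)$. Let $\hat\Phi$ be the average of $\xi\xi^*$ over the segments, where $\xi=N^{-1/2}\sum_{\tau=0}^{N-1}X(\tau)e^{-i\omega\tau}$. Since

$$\mathbb E\hat\Phi=\sum_{|\tau|<N}(1-|\tau|/N)R_X(\tau)e^{-i\omega\tau},$$

we have $\|\mathbb E\hat\Phi-\Phi\|\le L/N\le\delta/(4M)$.

For a row vector $x$, write $\|x\|_\Phi^2=x\Phi x^*$. The variable $|x\xi|^2$ is a sum of two squared Gaussians, so its sub-exponential norm is $O(\|x\|_\Phi^2)$. Apply Bernstein's inequality [15, Theorem 2.8.1] on a $1/4$-net of the $\Phi$-unit sphere for each support of size at most $2d+1$. There are $\exp(O(d\log n))$ net points in total. With failure probability at most $\exp(O(d\log n)-cR\delta^2)\le\eta$,

$$|x(\hat\Phi-\Phi)y^*|\le\delta\|x\|_\Phi\|y\|_\Phi \tag{11}$$

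for all $x,y$ jointly supported on at most $2d+1$ nodes.

Let $S$ be a set left after removing sinks, and let $k\in S$. Estimate its Wiener filter within $S$ by least squares on the best set of at most $d$ other nodes of $S$. Let $v$ and $v+h$ be the coefficient vectors of the true and estimated residuals. The true filter is feasible and $h\Phi v^*=0$. Optimality and (11) therefore give

$$(1-\delta)\|h\|_\Phi^2\le2\delta\|h\|_\Phi\|v\|_\Phi.$$

Since $\|v\|_\Phi^2\le M$, we obtain $\|h\|_2\le4\delta M<\gamma/2$.

A sink has all its coefficients in $\Lambda=\{z:\Re z\cdot\Im z\le0\}$. For the model on $S$ we have $\sigma_c\le M$ and $K_{kk}\le M$. By (5), a non-sink therefore has a coefficient at distance at least $\gamma$ from $\Lambda$.

Remove a node whose estimated coefficients are all within $\gamma/2$ of $\Lambda$. Declare its parents to be the nodes whose estimated coefficients exceed $\gamma/2$ in modulus. On the event (11), every round removes a sink and returns its correct parents. ∎
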